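# Splitting nondifferentiable operators with almost Lipschitz divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steffensen's method is applied to nondifferentiable equations under the assumption that the divided differences are Lipschitz, with constant $K$, up to an additive constant $L$. We determine to what extent such an operator must be a smooth operator plus a small Lipschitz perturbation. On a ball of $\mathbb R^m$ it can always be written as $G+H$, with $\operatorname{Lip}H\le16L$ and $\operatorname{Lip}G'\le\sigma K$. The best factor $\sigma$ has exact order $m$ for the sum norm, $\sqrt m$ for the Euclidean norm and $\log m$ for the max-norm. For every norm its order lies between $\log m/\log\log m$ and $m$, and no finite factor exists in any infinite-dimensional Banach space. On the unit ball of $\ell_2$ there are such operators, with $K=1$ and $L$ arbitrarily small, that stay at a fixed uniform distance from all operators with uniformly continuous derivative.

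*Keywords:* Nondifferentiable operator; Divided difference; Steffensen's method; Splitting; Smooth approximation

## 1. Introduction

Let $D$ be an open convex subset of a real Banach space $X$ and let $F:D\to X$. When $F$ is not differentiable, Newton's method is unavailable for the equation $F(x)=0$, and the theory of Kantorovich has been adapted in two ways.

The first way supposes a *splitting* $F=G+H$, where $G$ is smooth and $H$ has a small Lipschitz constant, and uses the iteration

$$x_{n+1}=x_n-[G'(x_n)]^{-1}F(x_n),\qquad n\ge0,\tag{1}$$

or a variant of it [4,6,21]. The second way uses divided differences of first order, that is, bounded linear operators $[x,y;F]$, $x\ne y$, with $[x,y;F](x-y)=F(x)-F(y)$. It leads to the secant method and to Steffensen's method,

$$x_{n+1}=x_n-[x_n,x_n+F(x_n);F]^{-1}F(x_n),\qquad n\ge0.$$

Following the treatment of the secant method in [9], Ezquerro and Hernández-Verón [7] proved a semilocal convergence theorem for Steffensen's method in $\mathbb R^m$ whose regularity hypothesis is

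$$\big\|[x,y;F]-[u,v;F]\big\|\le L+K\big(\|x-u\|+\|y-v\|\big),\qquad x\neq y,\ u\ne v\ \text{ in }D.\tag{2}$$

Condition (2) mentions no splitting. However, it is derived in [7] from Hammerstein systems that are visibly split, and it is tested on them. One therefore wants to know whether (2) describes new operators, or only describes the old ones in a new way.

Our first aim is to answer this question for finite systems on balls. We prove that (2) always produces a splitting with $\operatorname{Lip}H\le 16L$ and $\operatorname{Lip}G'\le\sigma K$, and we find the order of the best factor $\sigma$:

| Norm of $\mathbb R^m$ | Order of the best factor |
|---|---|
| $\ell_p$-norm, $1\le p\le2$ | $m^{1/p}$ |
| max-norm | $\log m$ |
| any norm | between $\log m/\log\log m$ and $m$ |

The orders do not change if 16 is replaced by any larger constant. Thus, in the max-norm, which is the one used in the examples of [7], the two hypotheses agree up to a logarithm, and no other norm does much better. In the Euclidean norm they differ by a power of the dimension. We leave open the factor $\log\log m$, the range $2<p<\infty$, and the exact dependence on the constant that replaces 16.

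Our second aim is to treat operator equations. We prove that a finite factor exists only if $\dim X<\infty$. In Hilbert space the failure is complete. On the unit ball, a linear $G$ always gives $\operatorname{Lip}H\le L+4K$, and we construct operators for which no $G$ with uniformly continuous derivative improves this bound by more than an absolute factor, however small $L$ is. The same construction gives, for $0<\alpha<1$, an operator with $\alpha$-Hölder derivative that is not a uniform limit, on the ball, of operators whose derivatives have larger Hölder exponents.

The closest earlier work known to us concerns smooth approximation. For real-valued functions there are the regularisation of Lasry and Lions [11], its extension to superreflexive spaces [5], and the insertion and extension theorems of [1,10]. Our construction for the max-norm combines the envelopes of [1,10] with a martingale formula in the manner of Pisier [17]. The martingales keep $\operatorname{Lip}H/L$ bounded independently of the dimension. Obstructions to smoothing Lipschitz maps, based on coordinatewise nonlinearities and averaging, go back to [16,20]; see also [3,19]. Lemma 7 is a quantitative form of that idea. Such examples do not answer our question, since a Lipschitz map has the trivial splitting $G=0$. The additional steps are an oscillating factor that turns an obstruction to approximation into an obstruction to splitting (Lemma 6), and a folding of Hilbert space into its unit ball (Lemma 11).

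Throughout, $B(x,R)$ is an open ball, $B=B(0,1)$, and $\ell_p^m$ is $\mathbb R^m$ with the $\ell_p$-norm. We write $\operatorname{Lip}$ for the Lipschitz constant, taken with the operator norm for derivatives, and $\Delta_h^2g(x)=g(x+h)+g(x-h)-2g(x)$. The $\varepsilon_i$ are independent uniform random signs, $\mathbb E$ is expectation, and $c,C$ are positive absolute constants whose values may change.

## 2. The condition on the divided difference of first order

We say that $F$ *satisfies* (2) if some choice of divided differences does so. We first record a way of verifying (2) and its consequences in finite dimensions.

**Lemma 1.** *Let $F$ map $D$ into a Banach space $Y$.*

(a) *Suppose that $A:D\to\mathcal L(X,Y)$ has $\operatorname{Lip}A\le2K$, and put $\bar A(x,y)=\int_0^1A(y+s(x-y))\,ds$. If*
$$r(x,y)=F(x)-F(y)-\bar A(x,y)(x-y)$$
*satisfies $\|r(x,y)\|\le\frac L2\|x-y\|$, then $F$ satisfies (2).*

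(b) *Suppose that $X$ and $Y$ are finite-dimensional and that $F$ satisfies (2). Then $F$ is Lipschitz on bounded sets, and hence differentiable on a set $D_0$ of full measure in $D$. For $x,y\in D_0$,*
$$\|F'(x)-F'(y)\|\le L+2K\|x-y\|,\tag{3}$$
$$\|F(y)-F(x)-F'(x)(y-x)\|\le L\|y-x\|+K\|y-x\|^2.\tag{4}$$

**Proof.** (a) Choose a functional $\zeta$ of norm one with $\zeta(x-y)=\|x-y\|$, and define
$$[x,y;F]h=\bar A(x,y)h+\zeta(h)\frac{r(x,y)}{\|x-y\|}.$$
The second operator has norm at most $L/2$, and $\|\bar A(x,y)-\bar A(u,v)\|\le K(\|x-u\|+\|y-v\|)$.

(b) By (2), the divided differences are bounded on bounded sets. This gives the Lipschitz property, and Rademacher's theorem gives $D_0$. For $x\in D_0$ we have $F'(x)h=\lim_{t\downarrow0}[x+th,x;F]h$. Comparing $[x+th,x;F]$ with $[y+th,y;F]$ gives (3). Comparing it with $[y,x;F]$, for $h=y-x$, gives (4). □

Taking $A=G'$ in (a), we see that every splitting gives (2) with $L=2\operatorname{Lip}H$ and $K=\frac12\operatorname{Lip}G'$. To measure the converse, we call a pair $(a,b)$, with $a>1$ and $b>0$, *admissible for $X$* if the following holds:

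> For all $L,K>0$, every operator $F$ from an open ball of $X$ into $X$ that satisfies (2) can be written on that ball as $F=G+H$, with $G$ Fréchet differentiable, $\operatorname{Lip}H\le aL$ and $\operatorname{Lip}G'\le bK$.

We define
$$\sigma_a(X)=\inf\{b:\ (a,b)\text{ is admissible for }X\},\qquad\inf\emptyset=\infty.$$
The substitution $x\mapsto F(x_0+Rx)/R$ shows that it is enough to check admissibility on $B$.

## 3. Splitting of finite systems

We begin with a result for all norms, obtained by the classical device of averaging over an ellipsoid.

**Theorem 2.** *Let $\dim X=m$, and let $|\cdot|$ be a Euclidean norm with $\|h\|\le|h|\le d\|h\|$. Then, for $a>1$,*
$$\sigma_a(X)\le2+\frac{4d\sqrt m}{a-1}.$$
*In particular, $\sigma_a(X)\le2+4m/(a-1)$ for every norm, and $\sigma_a(\ell_p^m)\le2+4m^{1/p}/(a-1)$ for $1\le p\le2$.*

**Proof.** Let $F$ satisfy (2) on $B$ and put $s=(a-1)L/(4K)$. If $s\ge1$, take $G(x)=F'(x_0)x$ with $x_0\in D_0$. By (3), $\operatorname{Lip}(F-G)\le L+4K\le aL$.

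Suppose that $s<1$. Let $y$ be uniformly distributed in $E=\{|y|<1\}\subset B$, and define
$$G(x)=\frac{1}{1-s}\,\mathbb E\,F\big((1-s)x+sy\big).$$
By dominated convergence, $G'(x)=\mathbb E\,F'((1-s)x+sy)$. By (3), $\|F'(x)-G'(x)\|\le L+4Ks=aL$ on $D_0$, so that $\operatorname{Lip}(F-G)\le aL$.

Now let $x,x+h\in B$ and write $(1-s)h=te$, with $|e|=1$ and $t>0$. Consider a chord $[z,z+\lambda e]$ of the ellipsoid $(1-s)x+sE$. For almost every such chord, translation by $te$ changes the integral of $F'$ along the chord by
$$\int_0^t\big(F'(z+(\lambda+u)e)-F'(z+ue)\big)\,du.$$
By (3), this has norm at most $t(L+2K\lambda\|e\|)\le(dL+2K\lambda)\|h\|$. We integrate over all chords parallel to $e$ and divide by the volume of the ellipsoid. If $v_m$ is the volume of the Euclidean unit ball, we obtain
$$\operatorname{Lip}G'\le2K+\frac{dL}{s}\,\frac{v_{m-1}}{v_m}.$$
Since
$$\frac{v_m}{v_{m-1}}=\int_{-1}^1(1-u^2)^{(m-1)/2}du\ge\frac{2\exp(-1/2)}{\sqrt m}\ge\frac1{\sqrt m},$$
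the first assertion follows. John's theorem allows $d=\sqrt m$ for every norm, and $d=m^{1/p-1/2}$ serves for $\ell_p^m$ when $1\le p\le2$. □

For the max-norm, a nonlinear construction does much better. It rests on the following standard fact.

**Lemma 3.** *Let $X$ be finite-dimensional and let $g:X\to\mathbb R$ be locally bounded, with $|\Delta_h^2g(x)|\le\kappa\|h\|^2$ for all $x,h$. Then $g$ is differentiable and $\operatorname{Lip}g'\le2\kappa$.*

**Proof.** After adding a large positive quadratic form, $g$ becomes midpoint convex and locally bounded. Hence $g$ is continuous. Its mollifications $g_\delta$ satisfy $|g_\delta''(x)(h,h)|\le\kappa\|h\|^2$, and polarisation gives $\|g_\delta''(x)\|\le2\kappa$. Let $\delta\to0$ and use the Arzelà–Ascoli theorem. □

**Theorem 4.** *Let $X$ be finite-dimensional. Suppose that $Q$ is the square of a norm on $X$ and that*
$$\|z\|^2\le Q(z)\le2\|z\|^2,\qquad\Delta_h^2Q(z)\le2\tau\|h\|^2\qquad(z,h\in X).\tag{5}$$
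*If $f:D\to\mathbb R$ satisfies (2) with $L,K>0$ on a non-empty open convex set $D$, then there is a differentiable $g:X\to\mathbb R$ such that*
$$\operatorname{Lip}g'\le60\,\tau K,\qquad\operatorname{Lip}\big(f-g|_D\big)\le16L.$$

**Proof.** A *strategy* consists of an integer $n\ge0$, vectors $h_i=h_i(\varepsilon_1,\dots,\varepsilon_{i-1})\in X$ for $1\le i\le n$, and a point $y=y(\varepsilon_1,\dots,\varepsilon_n)\in D_0$. Put $S=\sum_i\varepsilon_ih_i$. Applying (5) at each step gives
$$\mathbb E\|S\|^2\le\mathbb E\,Q(S)\le\tau\sum_i\mathbb E\|h_i\|^2.\tag{6}$$
The *cost* of the strategy is the function
$$\psi(x)=\mathbb E\Big[f(y)+f'(y)(x+S-y)+15K\,Q(x+S-y)+15K\tau\sum_i\|h_i\|^2\Big].$$
We define $g(x)$ as the infimum of $\psi(x)$ over all strategies.

First, we bound the costs from below. Fix $x_0\in D_0$ and write $z=x+S$, $w=\|z-y\|$ and $s=\|z-x_0\|$. Since $\|y-x_0\|\le w+s$, inequalities (3) and (4) give
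$$\begin{aligned}
&f(y)+f'(y)(z-y)-f(x_0)-f'(x_0)(z-x_0)\\
&\quad=\big[f(y)-f(x_0)-f'(x_0)(y-x_0)\big]+\big(f'(y)-f'(x_0)\big)(z-y)\\
&\quad\ge-L(2w+s)-K(3w^2+4ws+s^2)\\
&\quad\ge-L(2w+s)-K(5w^2+3s^2).
\end{aligned}$$
Using $\mathbb ES=0$ and (6), we obtain
$$\psi(x)\ge f(x_0)+f'(x_0)(x-x_0)+\mathbb E\big[10Kw^2-2Lw+15K\|S\|^2-3Ks^2-Ls\big].\tag{7}$$
As $s\le\|x-x_0\|+\|S\|$, the right-hand side is bounded below on bounded sets, uniformly over all strategies. Any single cost bounds $g$ from above. Thus $g$ is locally bounded.

Next, we bound the second differences of $g$. By (5), every cost satisfies
$$g(x+h)+g(x-h)\le\psi(x+h)+\psi(x-h)\le2\psi(x)+30K\tau\|h\|^2.$$
Hence $\Delta_h^2g(x)\le30K\tau\|h\|^2$. Conversely, take two strategies with costs $\psi_+$ and $\psi_-$, and give them the same length by adding zero steps. Form a new strategy that first makes the random step $\pm h$ and then follows the corresponding one of the two. Its cost at $x$ is
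$$\tfrac12\psi_+(x+h)+\tfrac12\psi_-(x-h)+15K\tau\|h\|^2.$$
Taking infima gives $\Delta_h^2g(x)\ge-30K\tau\|h\|^2$. By Lemma 3, $\operatorname{Lip}g'\le60K\tau$. Since $Q$ is convex, the same lemma shows that $Q$ is differentiable and that $\operatorname{Lip}\psi'\le60K\tau$ for every cost.

Finally, we compare $g'(x_0)$ with $f'(x_0)$. Take $x=x_0$, so that $s=\|S\|$, and put $\rho^2=\mathbb E(w^2+s^2)$. By (7) and the Cauchy–Schwarz inequality,
$$\psi(x_0)\ge f(x_0)+10K\rho^2-\sqrt5\,L\rho.$$
The strategy $n=0$, $y=x_0$ shows that $g(x_0)\le f(x_0)$. Therefore, along a sequence of strategies with $\psi(x_0)\to g(x_0)$,
$$\limsup\rho\le\frac{\sqrt5\,L}{10K}.$$
The first part of (5) gives $\|Q'(z)\|\le4\|z\|$. Together with (3), this yields
$$\|\psi'(x_0)-f'(x_0)\|\le L+\mathbb E\big[2K(w+s)+60Kw\big]\le L+63K\rho.$$
The function $\psi-g$ is non-negative on $X$ and its derivative has Lipschitz constant at most $120K\tau$. Hence
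$$\|\psi'(x_0)-g'(x_0)\|^2\le240K\tau\big(\psi(x_0)-g(x_0)\big)\to0.$$
It follows that $\|g'(x_0)-f'(x_0)\|\le(1+6.3\sqrt5)L\le16L$. This holds almost everywhere in the convex set $D$, and $f-g$ is locally Lipschitz. Thus $\operatorname{Lip}(f-g|_D)\le16L$. □

**Corollary 5.** *Let $m\ge2$ and let $F:D\subseteq\mathbb R^m\to\mathbb R^m$ satisfy (2) in the max-norm, with $L,K>0$, on a non-empty open convex set. Then $F=G+H$, where*
$$\operatorname{Lip}H\le16L,\qquad\operatorname{Lip}G'\le240\,K\log_2m.$$

**Proof.** Take $q=2\log_2m$ and $Q(z)=\|z\|_q^2$, so that $\|z\|_\infty^2\le Q(z)\le2\|z\|_\infty^2$. For $q\ge2$ one has $\Delta_h^2Q(z)\le2(q-1)\|h\|_q^2$; see [2]. Thus (5) holds with $\tau=4\log_2m$. The norm of an operator into $\ell_\infty^m$ is the largest of the norms of its component functionals. We may therefore apply Theorem 4 to each component of $F$ separately. □

For the Euclidean norm, Theorem 4 applies with $\tau=1$, so real-valued functions split with no dependence on the dimension. The next section shows that systems behave differently.

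## 4. Domain of admissible parameters

We now look for necessary conditions on $(a,b)$. In this section and the next, $\dim X\ge2$. We fix $e\in X$ and $\xi\in X^*$ with $\|e\|=\|\xi\|=\xi(e)=1$, and put $Z=\ker\xi$.

**Lemma 6.** *Let $(a,b)$ be admissible for $X$. Let $V:X\to X$ satisfy $\operatorname{Lip}V\le1$ and $\sup\|V\|\le1$. For every $R>0$ and $0<\eta\le1$ there is a differentiable $g:Z\cap B(0,R)\to X$ such that*
$$\sup\|g-V\|\le\eta,\qquad\operatorname{Lip}g'\le\frac{50a^2b}{\eta^2}.$$

**Proof.** Put $N=5a/\eta$ and define
$$F(x)=\sin\big(N\xi(x)\big)V(x),\qquad A(x)h=N\cos\big(N\xi(x)\big)\,\xi(h)\,V(x).$$
Then $\operatorname{Lip}A\le N^2+N\le2N^2$. With $z_s=y+s(x-y)$, integration by parts expresses the remainder in Lemma 1(a) as a Riemann–Stieltjes integral,
$$r(x,y)=\int_0^1\sin\big(N\xi(z_s)\big)\,dV(z_s),$$
whose norm is at most $\|x-y\|$. So $F$ satisfies (2) with $L=2$ and $K=N^2$.

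Write $F=G+H$ on $B(0,R+1)$, with $\operatorname{Lip}H\le2a$ and $\operatorname{Lip}G'\le bN^2$. Put $t=\pi/(2N)<1$ and $g(x)=G(x+te)-G(x)$. For $x\in Z$ we have $F(x+te)-F(x)=V(x+te)$. Hence
$$\|g(x)-V(x)\|\le(2a+1)t\le\eta.$$
Moreover, $\operatorname{Lip}g'\le2bN^2=50a^2b/\eta^2$. □

We use two obstructions to such approximations. The first is vector-valued. Here $e_i$ denotes the $i$th coordinate vector.

**Lemma 7.** *Let $1\le p<\infty$, $\lambda>0$ and $\Gamma=\{-\lambda,0,\lambda\}^n$. Define $w:\Gamma\to\ell_p^n$ by $w_i(x)=n^{-1/p}|x_i|/\lambda$. If $g:\Gamma\to\ell_p^n$ satisfies $\|g-w\|_p\le1/4$ on $\Gamma$, then*
$$\|\Delta^2_{\lambda e_i}g(x)\|_p\ge n^{-1/p}$$
*for some $i$ and some $x\in\Gamma$ with $x_i=0$.*

**Proof.** Let the coordinates of $x$ be independent, with values $-\lambda,0,\lambda$ taken with probabilities $\frac14,\frac12,\frac14$. Put $\theta_i=1$ if $x_i\ne0$, and $\theta_i=-1$ otherwise. Consider the linear functional
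$$\Lambda(g)=n^{1/p-1}\,\mathbb E\sum_i\theta_ig_i(x).$$
We have $\Lambda(w)=1/2$, and Hölder's inequality gives $|\Lambda(g-w)|\le1/4$. Thus $\Lambda(g)\ge1/4$.

The average of $\theta_ig_i(x)$ over $x_i$ alone is one quarter of a second difference of $g_i$ with step $\lambda e_i$. If $M$ is the largest of the norms in the statement, it follows that $\Lambda(g)\le n^{1/p}M/4$. Hence $M\ge n^{-1/p}$. □

Consider the map
$$W:\ell_p^n\to\ell_p^n,\qquad W(x)=\big(\min\{|x_i|,n^{-1/p}\}\big)_{i=1}^n,$$
which has $\operatorname{Lip}W\le1$ and $\sup\|W\|_p\le1$. Since $\|\Delta_h^2g\|\le(\operatorname{Lip}g')\|h\|^2$, Lemma 7 with $\lambda=n^{-1/p}$ gives
$$\sup_{B(0,2)}\|g-W\|_p\le\tfrac14\quad\Longrightarrow\quad\operatorname{Lip}g'\ge n^{1/p}.\tag{8}$$

The second obstruction is scalar, and is a version of the known relation between smooth bump functions and type (see [8]). The *type 2 constant* $T(Z)$ is the least $T$ such that $\mathbb E\|\sum\varepsilon_ix_i\|^2\le T^2\sum\|x_i\|^2$ for all finite families in $Z$.

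**Lemma 8.** *If $(a,b)$ is admissible for $X$, then $T(Z)^2\le12800\,a^2b$.*

**Proof.** Let $S=\sum\varepsilon_ix_i$, with $x_i\in Z$, be normalised by $\mathbb E\|S\|^2=2$. The Khinchin–Kahane inequality $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$ of [12] gives $\mathbb E\|S\|\ge1$. As $\min\{t,1\}\ge t-t^2/4$, we have $\mathbb E\min\{\|S\|,1\}\ge1/2$.

Apply Lemma 6 to $V(x)=\min\{\|x\|,1\}e$, with $\eta=1/8$ and $R>\sum\|x_i\|$. The function $\gamma=\xi\circ g$ satisfies $\gamma(0)\le1/8$, $\mathbb E\gamma(S)\ge3/8$ and $\operatorname{Lip}\gamma'\le3200a^2b$. We add the terms of $S$ one at a time and use Taylor's formula. The linear terms have mean zero, so
$$\tfrac14\le\mathbb E\gamma(S)-\gamma(0)\le1600\,a^2b\sum\|x_i\|^2.$$
Multiplication by 8 gives the assertion. □

These lemmas show that the dependence on the dimension found in Section 3 is optimal.

**Theorem 9.** *Let $m\ge2$. For $1\le p\le2$ and $a>1$,*
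$$\frac{(m-1)^{1/p}}{800\,a^2}\le\sigma_a(\ell_p^m)\le2+\frac{4m^{1/p}}{a-1}.$$
*For $a\ge16$,*
$$\frac{\log_2m}{12800\,a^2}\le\sigma_a(\ell_\infty^m)\le240\log_2m.$$

**Proof.** The upper bounds are Theorem 2 and Corollary 5. Let $(a,b)$ be admissible, let $\xi$ be the last coordinate, and put $n=m-1$.

In $\ell_p^m$, apply Lemma 6 to $V(x)=(W(x_1,\dots,x_n),0)$, with $\eta=1/4$ and $R=2$. After discarding the last component of $g$, we obtain $n^{1/p}\le800a^2b$ from (8).

In $\ell_\infty^m$, let $k=\lfloor\log_2n\rfloor+1\ge\log_2m$. Since $2^{k-1}\le n$, there is an $n\times k$ matrix of signs whose rows include every vector of $\{-1,1\}^k$ up to sign. Its columns $x_1,\dots,x_k$ are unit vectors of $Z=\ell_\infty^n$, and $\|\sum\varepsilon_ix_i\|_\infty=k$ for all signs. Thus $T(Z)^2\ge k$, and Lemma 8 applies. □

## 5. The case of an arbitrary norm

We next prove that no space avoids both obstructions. We use two classical results.

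(R1) *Maurey's extension theorem* [13]. If $T(Z)<\infty$, every bounded operator $u$ from a subspace of $Z$ into a Hilbert space extends to $Z$ with norm at most $C\,T(Z)\|u\|$.

(R2) Every normed space of dimension $2n$ contains unit vectors $x_1,\dots,x_n$ and a subspace 2-isomorphic to $\ell_2^k$, where $k\ge c\,\mathbb E\|\sum\varepsilon_ix_i\|^2$. This is the usual combination of the Dvoretzky–Rogers lemma with Milman's estimate for Euclidean sections, the Gaussian average being bounded below by the Rademacher average; see [15, Chapters 3–5].

**Theorem 10.** *Let $a>1$. Then $\sigma_a(X)<\infty$ if and only if $X$ is finite-dimensional. If $\dim X=m\ge3$, then*
$$\frac{c}{a^2}\,\frac{\log m}{\log\log m}\le\sigma_a(X)\le2+\frac{4m}{a-1}.$$

**Proof.** The upper bound is Theorem 2. Let $(a,b)$ be admissible for a Banach space $X$, and put $\mu=12800a^2b$ and $T=T(Z)$. By Lemma 8, $1\le T^2\le\mu$. It suffices to prove that
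$$\log\dim X\le C\mu\log(2\mu).\tag{9}$$

First, we show that the Euclidean subspaces of $Z$ are small. Let $J:\ell_2^k\to Z$ be linear, with $\frac12\|y\|_2\le\|Jy\|\le\|y\|_2$. Extend $J^{-1}$ to $Z$ by (R1), and compose with the projection $x\mapsto x-\xi(x)e$. This gives $P:X\to\ell_2^k$ with $PJ=I$ and $1\le\rho:=\|P\|\le CT$.

Let $W$ be the map in (8) for $\ell_2^k$. Apply Lemma 6 to $V(x)=JW(Px/\rho)$, with $\eta=1/(4\rho)$ and $R=2\rho$. The map $y\mapsto Pg(\rho Jy)$ is within $1/4$ of $W$ on $B(0,2)$, and its derivative has Lipschitz constant at most $800a^2b\rho^5$. By (8),
$$k\le C\mu^7.$$

Now let $2n\le\dim Z$. By (R2), there are unit vectors $x_1,\dots,x_n\in Z$ and an integer $1\le r\le C\log(2\mu)$ such that
$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_ix_i\Big\|^2\le4^r.$$
Put $l=\lfloor r^{-1}\log_2n\rfloor$. We show that $l\le4T^2$ by a blocking argument of the kind used in [14]. We may assume that $l\ge1$.

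For a set $I$ of indices, let $v(I)=(\mathbb E\|\sum_{i\in I}\varepsilon_ix_i\|^2)^{1/2}$. By Jensen's inequality, $v$ is monotone under inclusion. Begin with a set of $2^{lr}$ indices, divide it into $2^l$ equal blocks, and keep a block with the least value of $v$. After $r$ such steps we reach a singleton, and $v$ has gone from at most $2^r$ to 1. At some step, therefore, a set $I$ is divided into blocks $I_\theta$, which we index by $\theta\in\{-1,1\}^l$, with
$$v(I)\le2v_0,\qquad v_0:=\min_\theta v(I_\theta).$$
Put $Y_\theta=\sum_{i\in I_\theta}\varepsilon_ix_i$ and $S_j=\sum_\theta\theta_jY_\theta$ for $1\le j\le l$. By symmetry, $\mathbb E\|S_j\|^2=v(I)^2\le4v_0^2$. For each $\delta\in\{-1,1\}^l$,
$$\mathbb E\Big\|\sum_j\delta_jS_j\Big\|^2=\mathbb E\Big\|\sum_\theta\langle\delta,\theta\rangle Y_\theta\Big\|^2\ge l^2\,\mathbb E\|Y_\delta\|^2\ge l^2v_0^2,$$
because the $Y_\theta$ are independent and have mean zero. Averaging over $\delta$ and using the definition of $T$, we obtain $l^2v_0^2\le4T^2lv_0^2$, as required.

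Consequently, $\log_2n\le r(4\mu+1)$ whenever $2n\le\dim Z$. This proves (9). □

## 6. The Hilbert space case

Theorem 10 excludes uniform constants. In $\ell_2$ we now construct a single operator that is far from every operator with a better modulus of continuity for the derivative.

Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing and concave. We allow $\omega(0+)>0$. The function $\omega(s)/s$ is non-increasing. Hence, if $\omega(1)=1$,
$$\min\{s,1\}\le\omega(s),\qquad\omega(ts)\le t\,\omega(s)\quad(t\ge1).\tag{10}$$
For a differentiable operator $G$, we write
$$\omega_G(s)=\sup\{\|G'(x)-G'(y)\|:\ \|x-y\|\le s\}.$$

We start with a lemma that folds an unbounded domain into a bounded one. The map $\varphi$ is the Gaussian embedding of Schoenberg [18], and $P$ is obtained as in the usual construction of a tubular neighbourhood.

**Lemma 11.** *Let $E$ be a separable infinite-dimensional Hilbert space. There are a $C^\infty$ map $\varphi$ from $E$ into the unit sphere of $\ell_2$, with $\operatorname{Lip}\varphi\le1$ and $\varphi''$ bounded, a number $0<\delta<1$, and a $C^\infty$ map*
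$$P:\mathcal T=\{z:\operatorname{dist}(z,\varphi(E))<\delta\}\to E,$$
*such that $P'$ and $P''$ are bounded and $P(\varphi(x))=x$ for all $x\in E$.*

**Proof.** Define, with Hilbert tensor powers,
$$\varphi(x)=\exp(-\|x\|^2/2)\bigoplus_{k\ge0}\frac{x^{\otimes k}}{\sqrt{k!}}.$$
The series has infinite radius of convergence, so $\varphi$ is $C^\infty$. Moreover,
$$\langle\varphi(x),\varphi(y)\rangle=\exp(-\|x-y\|^2/2).\tag{11}$$
We identify the closed linear span of $\varphi(E)$ with $\ell_2$. By (11), for each $u\in E$ there is an orthogonal operator $U_u$ with $U_u\varphi(x)=\varphi(x+u)$. Since $\varphi'(0)$ is an isometric embedding, so is every $\varphi'(x)$. Likewise, $\|\varphi''(x)\|=\|\varphi''(0)\|$.

Put $\Theta(x,z)=\varphi'(x)^*(z-\varphi(x))$. Then
$$\Theta(x+u,U_uz)=\Theta(x,z),\qquad\partial_x\Theta(0,\varphi(0))=-I.$$
By the implicit function theorem, there are $\rho,\delta>0$ such that, for $z\in B(\varphi(0),\delta)$, the equation $\Theta(x,z)=0$ has exactly one solution $P_0(z)$ in $B(0,\rho)$, and $P_0$ is $C^\infty$. We decrease $\delta$ so that $\delta<1$, $\|P_0\|<\rho/2$, and $P_0'$ and $P_0''$ are bounded. By (11), we may also assume that $\|\varphi(u)-\varphi(v)\|<2\delta$ implies $\|u-v\|<\rho/2$.

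On $B(\varphi(u),\delta)$ define $P_u(z)=u+P_0(U_u^{-1}z)$. This is the unique solution of $\Theta(x,z)=0$ in $B(u,\rho)$. If $z$ also lies in $B(\varphi(v),\delta)$, then $P_v(z)\in B(v,\rho/2)\subset B(u,\rho)$, so that $P_v(z)=P_u(z)$. The maps $P_u$ therefore define a single map $P$ with the stated properties. □

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ be positive, non-decreasing and concave, with $\omega(s)/s\to\infty$ as $s\to0$. Then there is a $C^\infty$ operator $F:\ell_2\to\ell_2$, vanishing outside $B$, such that:*

(a) *$\sup\|F'\|\le\omega(1)$ and $\omega_F\le\omega$;*

(b) *every differentiable $G:B\to\ell_2$ with $\sup_B\|F-G\|\le c\,\omega(1)$ satisfies*
$$\liminf_{s\to0}\frac{\omega_G(s)}{\omega(s)}\ge c.$$

**Proof.** By homogeneity, we may suppose that $\omega(1)=1$. For $j\ge0$ put
$$\lambda_j=2^{-j},\qquad n_j=\big\lceil(\lambda_j\omega(\lambda_j))^{-2}\big\rceil,$$
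so that
$$\frac{\omega(\lambda_j)}{\sqrt2}\le\frac1{\lambda_j\sqrt{n_j}}\le\omega(\lambda_j)\le1.\tag{12}$$
Define $W_j:\ell_2\to\ell_2$ by
$$W_j(x)=\frac1{\sqrt{n_j}}\sum_{i=1}^{n_j}\sin^2\Big(\frac{\pi x_i}{2\lambda_j}\Big)e_i.$$
Then $\|W_j\|\le1$. The derivative is diagonal, so (12) gives $\|W_j'\|\le\pi/2$ and
$$\omega_{W_j}(s)\le C\,\omega(\lambda_j)\min\{1,s/\lambda_j\}\le C\,\omega(s).$$

We collect these maps into one. Fix a $C^\infty$ function $\beta$ supported in $(-1,1)$, with $\beta(0)=1$. On $E=\mathbb R\oplus\ell_2$ put
$$V(t,x)=\sum_{j\ge0}\beta(t-3j)W_j(x).$$
The terms have disjoint supports. By the product rule and (10),
$$\|V\|\le C,\qquad\|V'\|\le C,\qquad\omega_V\le C\omega.\tag{13}$$

Next, we fold $V$ into a ball. Take $\varphi$, $\delta$, $\mathcal T$ and $P$ from Lemma 11; none of them depends on $\omega$. Fix a $C^\infty$ function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[\delta^2/4,\infty)$. Define
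$$F_0(z)=\chi\big(\|z-\varphi(P(z))\|^2\big)\,V(P(z))\quad(z\in\mathcal T),\qquad F_0(z)=0\quad(z\notin\mathcal T).$$
The operator $F_0$ vanishes wherever $\operatorname{dist}(z,\varphi(E))\ge\delta/2$. It is therefore $C^\infty$ on $\ell_2$ and vanishes outside $B(0,3/2)$. Also, $F_0\circ\varphi=V$. The scalar factor is bounded on $\mathcal T$, together with its first two derivatives, so $\|F_0'\|\le C$.

We claim that $\omega_{F_0}\le C\omega$. Let $s=\|z-z'\|$. If $s\ge\delta/2$, the required estimate follows from the bound on $F_0'$ and (10). If $s<\delta/2$, then either both derivatives vanish or the segment $[z,z']$ lies in $\mathcal T$. In the latter case, $\|P(z)-P(z')\|$ and $\|P'(z)-P'(z')\|$ are at most $Cs$. The chain rule, (13) and (10) then give
$$\|F_0'(z)-F_0'(z')\|\le C\big(s+\omega(Cs)\big)\le C\omega(s).$$
Thus $F(z)=c_0F_0(2z)$ satisfies (a) for a small absolute constant $c_0>0$.

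Finally, we prove (b) with $c=c_0/4$. Let $\sup_B\|F-G\|\le c_0/4$. We may suppose that $\omega_G(s)$ is finite for some $s>0$. Then $G'$ is bounded, because $B$ is bounded and convex. The maps
$$g_j(x)=c_0^{-1}G\big(\tfrac12\varphi(3j,x)\big)$$
satisfy $\|g_j-W_j\|\le1/4$. By the chain rule, for $\|h\|=\lambda_j$,
$$\|\Delta_h^2g_j(x)\|\le\lambda_j\,\omega_{g_j}(2\lambda_j)\le c_0^{-1}\lambda_j\big(\omega_G(\lambda_j)+C\lambda_j\sup\|G'\|\big).$$
On $\{-\lambda_j,0,\lambda_j\}^{n_j}$, the map $W_j$ is the map $w$ of Lemma 7 with $p=2$. Applying that lemma to the first $n_j$ components of $g_j$, and using (12), we obtain
$$\frac{c_0}{\sqrt2}\,\omega(\lambda_j)\le\omega_G(\lambda_j)+C\lambda_j\sup\|G'\|.$$
Since $\lambda_j/\omega(\lambda_j)\to0$, it follows that $\liminf_j\omega_G(\lambda_j)/\omega(\lambda_j)\ge c_0/\sqrt2$. For $\lambda_j\le s<2\lambda_j$ we have $\omega_G(s)/\omega(s)\ge\omega_G(\lambda_j)/(2\omega(\lambda_j))$, and (b) follows. □

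With $\omega(s)=s^\alpha$, $0<\alpha<1$, we obtain the statement on Hölder derivatives made in the Introduction. With $\omega(s)=L+Ks$, we obtain the following.

**Corollary 13.** *For all $L,K>0$ there is $F:\ell_2\to\ell_2$ satisfying (2) such that every $G:B\to\ell_2$ with uniformly continuous derivative has*
$$\sup_B\|F-G\|\ge c(L+K),\qquad\operatorname{Lip}\big(F|_B-G\big)\ge c(L+K).$$

**Proof.** By Theorem 12(a), the divided differences $[x,y;F]=\int_0^1F'(y+s(x-y))\,ds$ satisfy (2). If $G'$ is uniformly continuous, then $\omega_G(s)/\omega(s)\to0$, so (b) gives the first inequality. Applying that inequality to $G+F(0)-G(0)$ gives the second. □

This operator is smooth, although not uniformly so. For a nondifferentiable example, construct $F$ with $L/2$ in place of $L$ and add $\frac L4\|x\|e_1$. By Lemma 1(a), applied to the added term with $A=0$, the sum satisfies (2). Both of its distances from $G$ are at least $cK-L/4$.

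We finish by comparing the two iterations of the Introduction on one family of equations.

**Corollary 14.** *There is an absolute constant $c_1>0$ such that, for every $0<L\le1/10$, some bijection $\Phi:\ell_2\to\ell_2$ satisfies (2) with $K=1/10$ and has the following properties.*

(a) *For every $y$ and every starting point, Steffensen's method for $\Phi(x)-y=0$ converges to the solution $x^*$, and*
$$\|x_{n+1}-x^*\|\le\min\Big\{\tfrac12,\ \tfrac54L+\tfrac{11}{40}\|x_n-x^*\|\Big\}\|x_n-x^*\|.$$

(b) *Let $G:B\to\ell_2$ have a uniformly continuous and everywhere invertible derivative. Then, for some $x^*\in B$ and $y=\Phi(x^*)$, the iteration map $M(x)=x-[G'(x)]^{-1}(\Phi(x)-y)$ of method (1) satisfies*
$$\limsup_{x\to x^*}\frac{\|M(x)-x^*\|}{\|x-x^*\|}\ge c_1.$$

**Proof.** Let $\Phi=I+F$, with $F$ and its divided differences as in Corollary 13. Since $\|F'\|\le1/5$, the operator $\Phi$ is bijective and all its divided differences are within $1/5$ of $I$.

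Put $A_n=[x_n,x_n+\Phi(x_n)-y;\Phi]$. Then $\|A_n^{-1}\|\le5/4$ and
$$x_{n+1}-x^*=A_n^{-1}\big(A_n-[x_n,x^*;\Phi]\big)(x_n-x^*).$$
The middle factor has norm at most $2/5$. By (2), its norm is also at most $L+\frac{11}{50}\|x_n-x^*\|$. This proves (a).

For (b), apply Corollary 13 to $G-I$. There is $x^*\in B$ with $\|G'(x^*)-\Phi'(x^*)\|\ge c/20$. The upper limit in (b) is the norm of $N=I-[G'(x^*)]^{-1}\Phi'(x^*)$. If $\|N\|\le1/2$, then
$$G'(x^*)-\Phi'(x^*)=\Phi'(x^*)(I-N)^{-1}N$$
has norm at most $\frac{12}5\|N\|$. Hence $\|N\|\ge\min\{1/2,c/48\}=:c_1$. □

Thus the asymptotic one-step contraction factor of Steffensen's method is at most $5L/4$ for all right-hand sides. For method (1), with any fixed $G$ as in (b), the worst such factor over right-hand sides stays bounded away from zero as $L\to0$.
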